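# Structural Lower Bounds of Bayesian Networks That Classify Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Any node of a Bayesian network can serve as the class, so a network on $n$ attributes represents $n$ classification functions at once. We ask how many parents are needed to represent $n$ given functions, assuming that some network represents them. We first give $n$ Naive Bayes classifiers that force an interaction among all $n$ attributes. We then show that Naive Bayes classifiers reading only a constant number of attributes can force a node to have $n-1$ parents. Finally, we prove a dichotomy for classes of Boolean classifiers, and show that tree-shaped dependencies are easy in the binary domain but not in the nominal domain.

## 1. Introduction

A Bayesian network (BN) $G$ on nominal attributes $A_1,\dots,A_n$ consists of a directed acyclic graph and a probability table for each node given its parents. It assigns to an example $x=(x_1,\dots,x_n)$ the probability

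$$p_G(x)=\prod_{i=1}^n p(x_i\mid pa_i).$$

The largest number of parents of a node is the *structural order* $O_s(G)$.

One reason to use such a model is that it can predict any attribute from the others. Node $A_i$ has the classification function

$$f_i(x)=\arg\max_{c}\;p_G(x_1,\dots,x_{i-1},c,x_{i+1},\dots,x_n).\tag{1}$$

Zhang and Ling (2002) considered the whole collection $R(G)$ of these functions. They defined the *representational order* $O_r(G)$ as the size of the largest XOR contained in one of them, and proved that $O_r(G)\le O_s(G)$.

That bound looks at one function at a time. In this paper we study the cost of representing all of them in the same network. We prove the following.

- There are $n$ compatible Naive Bayes classifiers that no log-linear model represents without an interaction of all $n$ attributes (Theorem 1).
- There are $n$ compatible Naive Bayes classifiers, each reading a constant number of attributes, such that every network representing them has $O_r(G)=1$ and $O_s(G)=n-1$ (Theorem 2).
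- For classes of Boolean classifiers with natural closure properties, conjunctions, disjunctions and parities are the only easy cases. In every other case, classifiers reading two attributes can require $\lfloor n/13\rfloor$ parents (Theorem 3).
- If binary classifiers read at most $d$ attributes each and their dependencies form a forest, $d$ parents suffice. With nominal attributes, a path can require $n/2-2$ parents (Theorems 4 and 5).

## 2. Related Work

The representation of a single classification function is well studied. The XOR bound appears in journal form in Ling and Zhang (2002), and Varando et al. (2015) describe the decision functions of BN classifiers by polynomials.

If we prescribe the full conditional *distribution* of every node, local structure carries over to the joint distribution. By the Hammersley–Clifford theorem, a positive distribution whose conditionals each read at most $d$ attributes is a product of factors on at most $d+1$ attributes. This underlies consistent dependency networks (Heckerman et al., 2000) and graphical games with exact potentials (Babichenko & Tamuz, 2016). Equation (1) prescribes only the most probable value.

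The closest work concerns preferences. For binary attributes, a collection of classification functions is the same object as a CP-net with complete tables. Building on Boutilier et al. (2001), Brafman et al. (2004, Theorem 3) proved that an acyclic CP-net has a value function with one term for each attribute together with the attributes it reads. They asked whether compact value functions exist for all consistent nets, including cyclic ones. We recall, but have not rechecked, that the journal version (Brafman & Domshlak, 2008) gives a cyclic net with no decomposition over these particular sets, so we claim no novelty for that qualitative fact. Goldsmith et al. (2008) proved that consistency of general CP-nets is PSPACE-complete.

Related questions arise for neural networks and fitness landscapes. Threshold rules with symmetric weights have a quadratic energy (Hopfield, 1982). Kaznatcheev et al. (2020, Theorem 4.4) show that if a quadratic function realizes given improving moves on binary attributes, then one does so using only pairs in which one attribute's rule reads the other. Crona et al. (2017) detect an $n$-way interaction by a perfect matching of improving moves, an idea we use in Theorem 1.

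We know of no published lower bound, growing with $n$, on the size of the interactions forced by threshold rules or by rules reading boundedly many attributes. This leaves the following question.

**Question 1** *Suppose that $f_1,\dots,f_n$ are simple classifiers, and that some BN has exactly these classification functions. Does some BN of small structural order have them?*

## 3. The Joint Order of Naive Bayes Classifiers

### 3.1 The Complexity Measures for Systems of Classifiers

We write $[P]$ for 1 if $P$ holds and 0 otherwise, and $|x|$ for the number of ones in a binary vector.

**Definition 1** *A system is a tuple $F=(f_1,\dots,f_n)$, where $f_i$ maps the values of the attributes other than $A_i$ to a value of $A_i$. Let $N(i)$ be the set of attributes on which $f_i$ actually depends. The fan-in of $F$ is $\max_i|N(i)|$.*

**Definition 2** *A move from an example $x$ replaces one value $x_i\ne f_i(x)$ by $f_i(x)$. A potential of $F$ is a real function on examples that strictly increases with every move. A BN $G$ represents $F$ if $p_G$ is a potential of $F$. We call $F$ consistent if some BN represents it.*

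Thus $G$ represents $F$ exactly when (1) holds with unique maximizers. Some rule about ties is necessary, since otherwise the uniform distribution would represent every system.

**Definition 3** *The joint order $O_J(F)$ of a consistent system is the least structural order of a BN representing it. Its interaction degree $D(F)$ is the least $k$ such that some potential is a sum of terms, each depending on at most $k$ attributes.*

A node together with its parents is called a *family*. Part (a) of the next lemma is the standard criterion for ordinal potentials (Monderer & Shapley, 1996).

**Lemma 1** *(a) $F$ is consistent if and only if it has no cycle of moves. (b) If $G$ represents $F$, then $F$ has a potential that is a sum of functions of the families of $G$. In particular,*

$$D(F)-1\le O_J(F)\le n-1.$$

**Proof:** A potential excludes cycles. If there is no cycle, number the examples $1,2,\dots$ so that every move increases the number. Normalizing gives a distribution, and a complete acyclic graph represents every distribution.

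For (b), representation is a finite set of strict inequalities. We can therefore perturb the tables of $G$ to make them positive. Then $\log p_G$ is the required potential. $\square$

All our lower bounds are proved for potentials. They therefore also hold for positive networks that break ties by a fixed ranking of each attribute's values, because adding small multiples of the ranks to $\log p_G$ gives a potential.

The next lemma is the cancellation used by Minsky and Papert (1969) and by Zhang and Ling (2002).

**Lemma 2** *If $h:\{0,1\}^m\to\mathbb R$ is a sum of functions of fewer than $m$ variables each, then $\sum_z(-1)^{|z|}h(z)=0$. In particular, $h$ cannot be positive for all even $|z|$ and negative for all odd $|z|$.*

**Proof:** For each summand, pair the points that differ only in a variable it omits. $\square$

On binary attributes, every linear threshold function is a Naive Bayes classifier. To give $x_j$ the weight $w_j$, take

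$$p(x_j=1\mid +)=p(x_j=0\mid -)=\frac1{1+e^{-w_j/2}},$$

and set the threshold through the class prior. Threshold functions contain no 2-XOR.

### 3.2 Forcing an Interaction of All Attributes

Let the attributes be binary, and put $\sigma_i=\sum_{j\ne i}x_j$. Consider the threshold functions

$$f_i(x)=\begin{cases}[\sigma_i\ge i]&\text{if $i$ is odd,}\\ [\sigma_i<i]&\text{if $i$ is even.}\end{cases}\tag{2}$$

**Theorem 1** *The system (2) is consistent, and each of its potentials $\Phi$ satisfies*

$$\sum_x(-1)^{|x|}\Phi(x)>0.\tag{3}$$

*Hence $D(F)=n$ and $O_J(F)=n-1$.*

**Proof:** Suppose that there is a cycle of moves. Let $r\ge1$ attributes change along it, and let $q$ of the others have value 1. For each changing attribute $A_i$, we have $q\le\sigma_i\le q+r-1$ throughout the cycle. Also, $f_i$ takes both values along the cycle. Therefore

$$q+1\le i\le q+r-1.$$

This leaves only $r-1$ indices for $r$ attributes, a contradiction. So $F$ is consistent.

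Consider a subcube with $r\ge1$ free attributes, in which $q$ of the fixed attributes have value 1. Call it *good* if its set of free indices is

$$\{q,\dots,q+r-1\}\qquad\text{or}\qquad\{q+1,\dots,q+r\}.$$

We claim that every good subcube has a perfect matching consisting of moves from odd $|x|$ to even $|x|$. We use induction on $r$.

If $r=1$, the free index $i$ satisfies $\sigma_i=q\in\{i-1,i\}$. For these two values, (2) gives $f_i(x)=\sigma_i\bmod2$. The move between the two examples therefore ends at even $|x|$.

If $r\ge2$, the free indices are $q+1,\dots,q+r-1$ and one further index $c$. Fixing $x_c=0$ gives a good subcube of the second kind. Fixing $x_c=1$ increases $q$ by one and gives a good subcube of the first kind. The union of their matchings proves the claim.

The whole cube is good, with $q=0$ and $r=n$. Adding the increases of $\Phi$ over its matching gives (3). Lemmas 1 and 2 give the remaining statements. $\square$

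Taking $\Phi=p_G$, we see that every distribution with these classification functions makes an even number of ones more likely than an odd number. In the language of neural networks, (2) converges under every sequence of asynchronous moves but has no energy function of degree below $n$.

The substance of Theorem 1 is the interaction degree. Forcing many parents is easy when all classifiers read many attributes, because the classifier of a childless node reads only its parents. We next force $n-1$ parents with bounded fan-in.

### 3.3 A Ladder That Detects Parity

We use a circuit with a feedback loop that is cut for every input, as in cyclic combinational circuits (Rivest, 1977).

Let $W$ be a set of binary attributes, called *wires*. Suppose that they are the vertices of a directed graph $H$ with no cycles of length one or two. Let $\mathbf 1_u$ denote the assignment to $W$ in which only $u$ has value 1.

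**Lemma 3** *Fix the values of all attributes outside $W$. Suppose that the wires are divided into live wires, whose classifier is the OR of their predecessors in $H$, and dead wires, whose classifier is constant. Suppose also that no directed cycle of $H$ consists of live wires. Then:*

*(a) There is no cycle of moves on $W$.*

*(b) If a directed path of live wires leads from $u$ to $v$, then a sequence of moves leads from $\mathbf 1_u$ to $\mathbf 1_v$.*

**Proof:** A wire that changes in a cycle of moves has a classifier that takes both values along the cycle. It is therefore live and has a predecessor that also changes. Following predecessors gives a live directed cycle. This proves (a).

For (b), it suffices to consider one arc $u\to v$. From $\mathbf 1_u$, a move sets $v$ to 1. Since $v$ is not a predecessor of $u$, a second move sets $u$ to 0. $\square$

**Definition 4** *The ladder $H_m$ has junctions $v(j,s)$ and switches $w(j,s,t)$, for $0\le j<2m$ and $s,t\in\{0,1\}$. Its arcs are*

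$$v(j,s)\to w(j,s,t)\to v(j+1,s\oplus t),$$

*where $v(2m,s)$ means $v(0,1\oplus s)$. Put $a=v(0,0)$ and $b=v(m,0)$.*

*Given bits $z=(z_0,\dots,z_{m-1})$, put $z_{j+m}=z_j$. The live wires for $z$ are the switches with $t=z_j$ and all junctions except $v(0,1)$.*

The ladder has $12m$ wires. A switch has one predecessor and a junction has two.

**Lemma 4** *For each $z$, the live wires induce a directed path. On this path, $a$ precedes $b$ if $|z|$ is even, and $b$ precedes $a$ if $|z|$ is odd.*

**Proof:** Let $\pi=|z|\bmod2$. Each junction has one live switch after it and one before it. Starting at $v(0,1)$ and following live switches, we pass through

$$v(0,1),\quad v(m,1\oplus\pi),\quad v(2m,1)=a,\quad v(m,\pi),\quad v(2m,0)=v(0,1).$$

This cycle visits all $4m$ junctions and all live switches. Deleting $v(0,1)$ leaves a path, on which $b=v(m,0)$ has the stated position. $\square$

Suppose that a system implements the ladder in the sense of Lemma 3. With the other attributes held fixed, every potential then satisfies

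$$(-1)^{|z|}\bigl(\Phi(\mathbf 1_b)-\Phi(\mathbf 1_a)\bigr)>0.\tag{4}$$

Thus the comparison between two wires contains an $m$-XOR, although no single classifier need contain even a 2-XOR.

### 3.4 The Proof of the Lower Bound for Bounded Fan-in

To involve every attribute, we use five ladders that read one another's wires as data.

**Theorem 2** *For every $n\ge3250$, there is a consistent system of Naive Bayes classifiers on $n$ binary attributes with fan-in at most 130 and joint order $n-1$.*

**Proof:** Partition all the attributes into $r=\lceil n/125\rceil$ blocks of size at most 125, and put $m=2r$. Without regard to the blocks, choose five disjoint sets $W_1,\dots,W_5$ of $12m$ attributes, each labelled as a copy of $H_m$. Choose ten further attributes $c_{kl}$, $1\le k<l\le5$, called *selectors*. This is possible because

$$10+120r\le130+\tfrac{24}{25}n\le n.$$

Say that $c_{kl}$ favors $k$ if its value is 1, and favors $l$ otherwise. Let $E_k$ be the condition that all four selectors involving $k$ favor $k$. At most one $E_k$ holds. Let $U_k$ consist of $W_k$ and these four selectors.

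For ladder $k$, each block $B$ supplies two tests,

$$\Bigl[\sum_{i\in B\setminus U_k}x_i\ge1\Bigr]\qquad\text{and}\qquad\Bigl[\sum_{i\in B\setminus U_k}x_i\ge2\Bigr].$$

Call these tests $z^k_0,\dots,z^k_{m-1}$, and put $z^k_{j+m}=z^k_j$. The classifiers are as follows.

- The switch $w(j,s,t)$ of ladder $k$ has classifier $E_k\wedge v(j,s)\wedge[z^k_j=t]$.
- A junction of ladder $k$ other than $v(0,1)$ has classifier $E_k\wedge(w\vee w')$, where $w,w'$ are its predecessors.
- Every other attribute has the constant classifier 0.

Threshold functions are closed under negation and under conjunction with a literal. So all these classifiers are Naive Bayes classifiers. Each reads at most $4+1+125$ attributes.

Consider a cycle of moves. Attributes with constant classifiers do not change in it, so the conditions $E_k$ are fixed. The wires of a ladder whose condition fails also have constant classifiers. Hence all changes occur in a single $W_k$ for which $E_k$ holds. Its tests do not read $W_k$, so they are fixed as well. Lemmas 3 and 4 exclude the cycle, and the system is consistent.

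Now take any two attributes $A_i,A_j$. Each belongs to at most two of the five sets $U_k$, so some $U_k$ contains neither. Set its selectors so that $E_k$ holds, and set all attributes outside $U_k\cup\{A_i,A_j\}$ to 0. Whether or not $A_i$ and $A_j$ share a block, we have

$$|z^k|=x_i+x_j.$$

By (4), for any potential $\Phi$, the difference $\Phi(\mathbf 1_b)-\Phi(\mathbf 1_a)$ on ladder $k$ has sign $(-1)^{x_i+x_j}$. By Lemma 2, every expression of $\Phi$ as a sum has a term that involves both $A_i$ and $A_j$.

By Lemma 1(b), any two nodes of a network representing the system therefore lie in a common family. A childless node lies only in its own family. All other nodes must be its parents. $\square$

We have not tried to minimize the constants. The theorem shows that the gap in $O_r(G)\le O_s(G)$ can be as large as possible, even for the best network with the given local classifiers.

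## 4. The Joint Order of General Systems

We now ask which restrictions give Question 1 a positive answer. For fan-in $d$, the natural target is $O_J(F)\le d$, since a single $d$-XOR already needs $d$ parents (Zhang & Ling, 2002).

### 4.1 Restricting the Classifiers

In this subsection the attributes are binary, and $y_i=2x_i-1$. Conjunctions and disjunctions are taken over unnegated attributes. A *parity* is an XOR of attributes or its negation. Constants count as functions of all three kinds.

We first turn suitable potentials into networks.

**Lemma 5** *Let $F$ have fan-in $d$ and a potential $\Phi$ that is a multilinear polynomial in $y$. Suppose that, for some numbering of the attributes, each monomial with last variable $y_i$ has its other variables in $N(i)$. Then $O_J(F)\le d$.*

**Proof:** After removing a constant, write $\Phi=\sum_i y_ih_i$, where $h_i$ depends only on earlier attributes in $N(i)$. Take these as the parents of $A_i$, and put $p(y_i\mid pa_i)=(1+\varepsilon y_ih_i)/2$. For small $\varepsilon>0$, these are probability tables, and

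$$p_G=2^{-n}\bigl(1+\varepsilon\Phi+O(\varepsilon^2)\bigr)$$

increases with every move. $\square$

**Lemma 6** *Let $F$ be consistent with fan-in $d$. If its classifiers are all disjunctions, all conjunctions, or all parities, then $O_J(F)\le d$.*

**Proof:** Exchanging 0 and 1 turns conjunctions into disjunctions, so there are two cases.

(1) *Disjunctions.* Call $\{i,j\}$ *mutual* if $i\in N(j)$ and $j\in N(i)$. Let $P(i)$ consist of those $j\in N(i)$ for which the pair is not mutual.

Suppose that the arcs $j\to i$ with $j\in P(i)$ contain a directed cycle. With all other attributes at 0, a single 1 can travel around this cycle as in Lemma 3(b). This contradicts consistency. We may therefore number the attributes so that $j<i$ whenever $j\in P(i)$.

Put $\theta_i=1$ if $f_i\equiv1$, and $\theta_i=-1$ otherwise. Define

$$\Phi=\sum_{\{i,j\}\text{ mutual}}x_ix_j+\sum_i4^{-i}x_i\Bigl(\theta_i+2\sum_{j\in P(i)}x_j\Bigr).$$

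Raising $x_i$ from 0 to 1 changes $\Phi$ by

$$\sum_{j:\{i,j\}\text{ mutual}}x_j+4^{-i}\Bigl(\theta_i+2\sum_{j\in P(i)}x_j\Bigr)+\rho,$$

where $0\le\rho\le2\sum_{l>i}4^{-l}<4^{-i}$. This is positive if $f_i(x)=1$ and negative if $f_i(x)=0$. So $\Phi$ is a potential, and Lemma 5 applies.

(2) *Parities.* The function $M_i=y_i(2f_i-1)$ is a signed monomial whose variables are $y_i$ and those of $N(i)$. A move at $i$ is available exactly when $M_i=-1$. Group the attributes with equal $M_i$ into classes, and write $M_I$ for the monomial of class $I$. For distinct classes, draw an arc $I\to J$ if some attribute of $I$ occurs in $M_J$.

Suppose that this graph has a directed cycle, and let $I_1,\dots,I_r$ be a shortest one. Choose $i_t\in I_t$ occurring in $M_{I_{t+1}}$, with indices modulo $r$. By minimality, flipping $i_t$ changes exactly two of these $r$ monomials, namely $M_{I_t}$ and $M_{I_{t+1}}$.

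The monomials are distinct functions, so at some example their values are not all equal. At any such example, there is a $t$ with $M_{I_t}=-1$ and $M_{I_{t+1}}=1$. The move at $i_t$ exchanges these two values. Moves can thus continue forever, contrary to consistency.

Now number all the classes $I_1,I_2,\dots$ so that arcs go forward, and put $\Phi=\sum_t2^{-t}M_{I_t}$. A move in $I_t$ raises $M_{I_t}$ by 2 and otherwise changes only later monomials. So $\Phi$ is a potential. If we number the attributes class by class, the last variable of $M_I$ belongs to $I$, and Lemma 5 applies. $\square$

Allowing conjunctions and disjunctions together changes the answer.

**Lemma 7** *For $n\ge13m$ and $m\ge1$, there is a consistent system on $n$ binary attributes with $D(F)\ge m+1$, in which each classifier is a constant, an AND of two attributes, or an OR of two attributes.*

**Proof:** Use the wires of $H_m$ and attributes $z_0,\dots,z_{m-1}$, with $z_{j+m}=z_j$ as before. Give $w(j,s,1)$ the classifier $v(j,s)\wedge z_j$, and give $w(j,s,0)$ the classifier $v(j,s)\vee z_j$. Give each junction except $v(0,1)$ the OR of its predecessors. All remaining classifiers are constant.

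The switch $w(j,s,t)$ copies its predecessor when $t=z_j$, and has a constant classifier otherwise. Since only wires can change in a cycle of moves, Lemmas 3 and 4 prove consistency.

By (4), the function $h(z)=\Phi(z,\mathbf 1_b)-\Phi(z,\mathbf 1_a)$ has sign $(-1)^{|z|}$ for every potential $\Phi$. Terms of $\Phi$ involving neither $a$ nor $b$ cancel in $h$. By Lemma 2, some remaining term involves all of $z$, and hence at least $m+1$ attributes. $\square$

**Definition 5** *A class $\mathcal B$ of Boolean functions is regular if it is closed under fixing arguments, and either consists of monotone functions or is closed under negating arguments. A $\mathcal B$-system is a system whose classifiers all belong to $\mathcal B$.*

The second alternative includes every class, closed under fixing arguments, that does not depend on how attribute values are named.

**Theorem 3** *Let $\mathcal B$ be regular.*

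*(a) If $\mathcal B$ contains only conjunctions, only disjunctions, or only parities, then every consistent $\mathcal B$-system of fan-in $d$ has joint order at most $d$.*

*(b) Otherwise, for every $n\ge13$, some consistent $\mathcal B$-system on $n$ attributes has fan-in 2 and joint order at least $\lfloor n/13\rfloor$.*

**Proof:** Part (a) is Lemma 6. In (b), the class contains a nonconstant function and hence both constants. We use the standard restriction arguments associated with Post's classification (Post, 1941).

Suppose that $\mathcal B$ is monotone. A member that is not a disjunction has a minimal true set with at least two elements. Keep two of them free, fix its other elements to 1, and fix all remaining arguments to 0. This gives AND. Dually, $\mathcal B$ contains OR. Lemmas 7 and 1 now apply.

Suppose instead that $\mathcal B$ is closed under negating arguments. A member that is not a parity has a two-variable restriction with an odd number of ones. Indeed, otherwise all its mixed second differences modulo 2 would vanish, so its first differences would be constant.

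Hence, for some fixed bit $\alpha$, the class contains $\alpha\oplus(\ell\wedge\ell')$ for all literals $\ell,\ell'$ of two distinct variables. Each nonconstant classifier in Lemma 7 has this form with some bit $\alpha'$ in place of $\alpha$. Exchange the two values of every wire for which $\alpha'\ne\alpha$. The result is a $\mathcal B$-system, and renaming values preserves consistency and joint order. $\square$

Fan-in 2 is the least possible in (b), since every Boolean function of one attribute is a parity.

Compact tables do not avoid this lower bound. Basu et al. (2008) prove that a weighted sum of conjunctions of literals with sign $(-1)^{|z|}$ on $\{0,1\}^m$ has at least $(3/2)^m$ terms. In Lemma 7, each conjunction in $\Phi$ contributes at most one conjunction to $h$. A positive network for this system whose tables are decision trees therefore has at least $(3/2)^m$ leaf entries in total.

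### 4.2 Forests in the Binary Domain

**Definition 6** *The dependency graph of $F$ is the simple undirected graph that joins $i$ and $j$ when $j\in N(i)$ or $i\in N(j)$.*

Neighbors may read each other. Systems on forests are therefore not covered by the theorem for acyclic CP-nets.

**Theorem 4** *If a consistent system on binary attributes has fan-in $d$ and its dependency graph is a forest, then its joint order is at most $d$.*

**Proof:** Consider a mutual edge $\{i,j\}$, on which each end reads the other. The sets $N(i)\setminus\{j\}$ and $N(j)\setminus\{i\}$ are disjoint, so they can be assigned independently. If one assignment made one end copy the other, and another made the other end negate it, we would obtain a cycle of four moves. Hence $f_i$ and $f_j$ are either both nondecreasing or both nonincreasing in each other's attribute. Since the graph is a forest, we can rename values so that every mutual edge is nondecreasing.

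The mutual edges divide the attributes into trees, some of which may be single nodes. Contracting these trees leaves a forest of one-way dependencies. We can therefore order the trees so that each classifier reads only its own tree and earlier trees.

Root each tree. For a non-root $i$, let $u(i)$ be its neighbor toward the root, and let $x^{(i)}$ be $x$ with $x_{u(i)}$ replaced by $x_i$. Define

$$\beta_i=[f_i(x^{(i)})\ne x_i],\qquad\gamma_i=[x_i\ne x_{u(i)}].$$

For a root, define only $\beta_i=[f_i(x)\ne x_i]$. Each of these bits depends only on $\{i\}\cup N(i)$.

List the bits tree by tree. Within a tree, list first the $\beta_i$ in order of decreasing depth, and then the $\gamma_i$ in order of increasing depth. We claim that every move decreases this list lexicographically.

Consider a move at $i$. Bits of earlier trees do not change. Within the tree of $i$, only $\beta_i$, $\beta_{u(i)}$, $\gamma_i$, and the $\gamma_l$ with $u(l)=i$ can change. In particular, $\beta_l$ does not depend on $x_{u(l)}$.

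After the move, $x_i=f_i(x)$. By monotonicity, replacing $x_{u(i)}$ by this value preserves the equality. Thus $\beta_i=0$ after the move. There are two cases.

(1) Before the move, $\beta_i=1$. Then $\beta_i$ decreases, and it precedes every other bit that can change.

(2) Before the move, $\beta_i=0$. Since $x_i\ne f_i(x)$, the node $i$ is not a root and $x_i\ne x_{u(i)}$. The attributes are binary, so the move sets $x_i$ to $x_{u(i)}$. By monotonicity, $\beta_{u(i)}$ cannot increase. Also, $\gamma_i$ decreases, and it precedes every $\gamma_l$ with $u(l)=i$.

This proves the claim. If $e_1,e_2,\dots$ are the listed bits, then $\Phi=-\sum_t2^{-t}e_t$ is a potential.

The distribution proportional to $e^\Phi$ factorizes over the sets $\{i\}\cup N(i)$. Place each such set at node $i$ of the dependency forest. The sets containing $j$ lie at $j$ and at some of its neighbors, so they are connected. We thus have a junction forest with sets of size at most $d+1$. By the standard junction tree factorization (Lauritzen, 1996), this distribution belongs to a BN with at most $d$ parents per node. $\square$

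### 4.3 Paths in the Nominal Domain

Theorem 4 does not extend to nominal attributes. Kaznatcheev et al. (2020) found a similar contrast for a different quantity, the length of improving sequences.

**Theorem 5** *For every even $n\ge4$, there is a consistent system on $n$ attributes, with at most 18 values each, whose dependency graph is a path and whose joint order is at least $n/2-2$.*

**Proof:** Write $n=2m+2$, and call the attributes $Y_0,\dots,Y_{2m+1}$. The two ends, $Y_0=R_0$ and $Y_{2m+1}=L_{2m+1}$, take values in $\{0,1\}$. The others are triples

$$Y_j=(Z_j,R_j,L_j)\in\{-1,1\}\times\{-1,0,1\}^2.$$

The classifiers are $f_0=[L_1=-1]$, $f_{2m+1}=[R_{2m}=1]$, and, for $1\le j\le2m$,

$$f_j=\begin{cases}(Z_{j+1},\;R_{j-1},\;Z_{j+1}L_{j+1})&\text{if $j$ is odd,}\\(Z_{j-1},\;Z_{j-1}R_{j-1},\;L_{j+1})&\text{if $j$ is even.}\end{cases}$$

Each pair $Y_{2i-1},Y_{2i}$ stores a sign, which multiplies signals passing through it in either direction.

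Suppose that there is a cycle of moves. After a move at either member of a pair, their $Z$ coordinates agree and never change again. So no $Z$ coordinate changes in the cycle, and every pair containing a moved attribute agrees throughout.

Consider the indicators $[R_j=s]$ and $[L_j=s]$ for the possible nonzero values $s$. With the $Z$ coordinates fixed, a move overwrites each indicator of the moved attribute by a particular indicator of a neighbor, which we call its *source*. If an indicator changes during the cycle, so does its source. Following sources therefore gives a closed chain of changing indicators.

In the direction of copying, this chain must run from $[R_0=1]$ to $[R_{2m}=1]$, and then from $[L_{2m+1}=1]$ to $[L_1=-1]$. Every attribute moves, so all pairs agree. Let $\pi$ be the product of their $m$ signs. The first part of the chain requires $\pi=1$, and the second requires $\pi=-1$. This contradiction proves consistency.

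For $z\in\{-1,1\}^m$, set $Z_{2i-1}=Z_{2i}=z_i$ and $\pi=\prod_iz_i$. Let $P_z$ be the example with $R_1=1$ and all other $R$ and $L$ coordinates 0. Define $Q_z$ in the same way with $L_{2m}=1$.

Starting from $P_z$, move $Y_{j+1}$ and then $Y_j$, for $j=1,\dots,2m-1$. This leaves $R_{2m}=\pi$ as the only nonzero signal. If $\pi=1$, further moves at $Y_{2m+1},Y_{2m},Y_{2m+1}$ reach $Q_z$.

Symmetrically, from $Q_z$ we reach the example whose only nonzero signal is $L_1=\pi$. If $\pi=-1$, further moves at $Y_0,Y_1,Y_0$ reach $P_z$.

Thus $\Phi(Q_z)-\Phi(P_z)$ has sign $\pi$ for every potential $\Phi$. Each attribute of $P_z$ and $Q_z$ depends on at most one $z_i$. Lemma 2 gives $D(F)\ge m$, and Lemma 1 gives $O_J(F)\ge m-1=n/2-2$. $\square$

## 5. Conclusion

We have shown that the XORs contained in the individual classification functions give no upper bound on the structure needed to represent them together. Naive Bayes classifiers can force an interaction of all $n$ attributes, and they can force $n-1$ parents even with bounded fan-in. Both bounds are the largest possible. On the other hand, $d$ parents suffice for consistent binary systems of fan-in $d$ that lie on a forest, or that use only conjunctions, only disjunctions, or only parities.

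Three questions remain open. We do not know whether bounded fan-in can force interaction degree exactly $n$ for arbitrarily large $n$. Theorem 3 does not cover classes that are not regular, such as OR together with NOT. Finally, the least number of attribute values for which a path can have unbounded joint order lies between 3 and 18.
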